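# Approximate Sorting under Partial Information: a Rate-Distortion Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Describing a random ranking $\Sigma$ of $n$ items to within mean Kendall's $\tau$ distance $D$ takes at least $R(D)$ bits, where $R$ is Shannon's rate-distortion function. This bound allows the encoder to see all of $\Sigma$, whereas in practice one can only ask an agent to compare a few items. We show that comparisons attain the bound up to a universal factor whenever $\Sigma$ is uniform on the linear extensions of a partial order. For every partial order, every $D$ and every $\varepsilon\in(0,1]$, distortion $(1+\varepsilon)D$ is reached with $O(R(D)/\varepsilon^2)$ comparisons on average. There is no additive term and no dependence on $n$, and the order $\varepsilon^{-2}$ is optimal. This extends the average-case form of the Kahn–Saks sorting theorem to all distortion levels. One randomized questionnaire serves every level, and it can be implemented in polynomial time. The proof rests on a reverse Hölder inequality for the pairwise probabilities of a partial order, which also shows that its number of balanced pairs is of the order of its Kemeny dispersion.

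## 1. Introduction

A distribution on the rankings of $n$ items has $n!-1$ parameters, and a single ranking may be too long for a person to state. Achab, Korba and Clémençon (2019) proposed to reduce this dimension by means of bucket orders, and to measure the loss by a Wasserstein distance with Kendall's $\tau$ as cost. They also pointed out the practical purpose of the reduction, which is to avoid observing an agent's full ranking. In their scheme, the agent only orders the items inside each bucket. This raises a basic question. How much must an agent be asked before the ranking can be reconstructed with a given distortion, and how does this compare with the best conceivable representation?

Information theory gives a lower bound, the rate-distortion function. At distortion zero, the question is a classical one. Kahn and Saks (1984) proved that a ranking known to extend a partial order can be sorted with a number of comparisons proportional to the information-theoretic bound. Their method is to compare a *balanced* pair, whose two outcomes both have probability bounded away from zero. Each answer then brings a constant amount of information, and for exact sorting all information is useful.

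At positive distortion this reasoning breaks down, since most of the information concerns details that need not be recovered. The merge of two sorted lists of length $n/2$ carries about $n$ bits, yet a bounded number of well-chosen bits removes 99% of its Kendall's $\tau$ dispersion. One has to find questions whose answers are among the few bits that matter, and to do so for an arbitrary partial order.

We prove that a simple rule achieves this: ask about a random pair, with probability proportional to the standard deviation of the answer. Writing $Q(D)$ for the least mean number of comparisons needed to reach distortion $D$, we obtain, for every partial order,
$$R\big((1+\varepsilon)D\big)\ \le\ Q\big((1+\varepsilon)D\big)\ \le\ \frac{C}{\varepsilon^2}\,R(D),$$
where $C$ is an absolute constant. The rule therefore competes with all low-dimensional representations, including those computed from the full ranking. We also prove that the exponent $2$ cannot be lowered, and that the deterministic worst-case form of the Kahn–Saks theorem has no such extension.

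Section 2 sets up the problem and states the inequality on partial orders that drives the analysis. Section 3 gives the algorithm and the main results. Section 4 discusses an example and the limits of the theory, and Section 5 lists open questions. Proofs are collected in Appendices A and B, and Appendix C adapts the argument to log-concave scores.

## 2. Preliminaries - Background

A ranking of $[n]=\{1,\dots,n\}$ is a permutation $\sigma\in\mathfrak S_n$, where $\sigma(i)$ is the rank of item $i$. For $\Sigma\sim P$ we set $p_{i,j}=\mathbb P\{\Sigma(i)<\Sigma(j)\}$. Logarithms, entropy $H$ and mutual information $I$ are in base 2. The letter $c$ denotes positive absolute constants, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### 2.1 Background on Consensus Ranking and Partial Orders

The Kendall's $\tau$ distance $d_\tau(\sigma,\sigma')$ counts the pairs that $\sigma$ and $\sigma'$ order differently. A *Kemeny median* of $P$ minimizes $L_P(\sigma)=\mathbb E[d_\tau(\Sigma,\sigma)]$, and the minimum $L_P^*$ is the *dispersion* of $P$. The Wasserstein distance $W(P,P')$ is the least value of $\mathbb E[d_\tau(\Sigma,\Sigma')]$ over the couplings of $P$ and $P'$.

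For a partial order $\Pi$ on $[n]$, let $\mathcal L(\Pi)$ be the set of its linear extensions, that is, the rankings with $\sigma(i)<\sigma(j)$ whenever $i\prec j$. We call the uniform law on such a set a *poset distribution*. Conditioning a poset distribution on the outcome of a comparison gives another poset distribution. We shall use the following result.

> **Stanley's inequality** (Stanley, 1981). Under a poset distribution, the sequence $k\mapsto\mathbb P\{\Sigma(i)=k\}$ is log-concave for each item $i$, and its support is an interval.

A *bucket order* is the partial order given by an ordered partition $\mathcal C=(\mathcal C_1,\dots,\mathcal C_K)$ of $[n]$. Achab et al. (2019) define its dimension as $d_{\mathcal C}=\#\mathcal L(\mathcal C)-1$. Its distortion $\Lambda_P(\mathcal C)$ is the Wasserstein distance from $P$ to the set of distributions supported on $\mathcal L(\mathcal C)$, and they show that it equals $\sum_{i\prec_{\mathcal C}j}p_{j,i}$.

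### 2.2 A Rate-Distortion Approach to Dimensionality Reduction on $\mathfrak S_n$

**Definition 1.** The *rate-distortion function* of $P$ is
$$R_P(D)=\min\big\{I(\Sigma;Y):\ \mathbb E[d_\tau(\Sigma,Y)]\le D\big\},$$
where the minimum is over all random rankings $Y$ coupled with $\Sigma\sim P$.

This function bounds every dimension-distortion trade-off from below. If $P'$ has at most $M$ atoms, an optimal coupling satisfies $I(\Sigma;Y)\le H(Y)\le\log M$, and so
$$R_P\big(W(P,P')\big)\le\log M.\tag{1}$$

**Definition 2.** A *strategy* adaptively asks questions "$\Sigma(i)<\Sigma(j)$?", possibly using coins independent of $\Sigma$, and then outputs a ranking $Y$. Its *distortion* is $\mathbb E[d_\tau(\Sigma,Y)]$. We write $N$ for the number of questions asked, and $Q_P(D)$ for the infimum of $\mathbb E[N]$ over the strategies with distortion at most $D$.

Given the coins, the answers form a prefix-free binary code. Hence $I(\Sigma;Y)\le\mathbb E[N]$ and
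$$R_P(D)\le Q_P(D).\tag{2}$$
Our aim is to reverse (2).

### 2.3 Dispersion and Balanced Pairs

Define the *spread* of $P$ as the sum of the standard deviations of all comparisons:
$$S_P=\sum_{i<j}\sqrt{p_{i,j}\,p_{j,i}}.$$
Comparing $\Sigma$ with an independent copy shows that, for every $P$,
$$L_P^*\le 2\sum_{i<j}p_{i,j}\,p_{j,i}\le S_P.\tag{3}$$
In general the spread can be far larger than the dispersion, because the square root inflates the contribution of rare inversions. For partial orders this never happens.

**Theorem 3** (A reverse Hölder inequality). *Every poset distribution satisfies* $S_P\le 400\,L_P^*$.

Call a pair *balanced* if $\sqrt{p_{i,j}p_{j,i}}\ge 1/1600$. Theorem 3 determines how many such pairs there are.

**Corollary 4.** *The number of balanced pairs of a poset distribution lies between $L_P^*$ and $800^2L_P^*$.*

We have not tried to optimize the numerical constants.

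### 2.4 Related Work

For exact sorting, Fredman (1976) showed that a ranking known to lie in a set $\Gamma$ can be found with $\log\#\Gamma+2n$ comparisons, and Moran and Yehudayoff (2016) gave an average-case version. For partial orders, Kahn and Saks (1984) removed the additive term at the price of a constant factor. They did so by finding a pair with $3/11\le p_{i,j}\le 8/11$ in every order that is not total. Kahn and Kim (1995) gave a deterministic polynomial-time algorithm; see van der Hoog and Rutschmann (2024) for later developments.

The balance of the best pair is still actively studied; see Aires and Kahn (2025) and Aires (2026). Corollary 4 has a much weaker balance constant than these works, but it counts the pairs. The packing step in our proof is related to the one that Aires and Kahn use to find a single balanced pair (their Theorem 2.10).

Approximate sorting without prior information was studied by Giesen, Schuberth and Stojaković (2009). The closest work to ours is that of Wang, Mazumdar and Wornell (2015). They use rate-distortion theory as a lower bound for approximate sorting, observe that it is tight for the uniform law on $\mathfrak S_n$, and point to non-uniform models as a direction for further work. In our terms, they treat the empty partial order. Clémençon and Irurozki (2026) approximate a ranking distribution by comparison trees with local Kemeny medians at the leaves, and our strategy is a random tree of this kind. To our knowledge, no bound of the form $O(R_P)$ was known for general partial orders at positive distortion.

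Asking random questions on which the posterior is undecided goes back to query by committee (Freund et al., 1997). Combining the chain rule with the Cauchy–Schwarz inequality is familiar from correlation rounding (Raghavendra and Tan, 2012) and from the rate-distortion analysis of bandits by Russo and Van Roy (2022). The new ingredients here are Theorem 3 and a sampling and stopping rule that turns it into a purely multiplicative bound.

## 3. Randomized Elicitation - Rate Bounds and Optimality

The strategy treats stopping as one more option, which competes with the pairs and has a fixed weight $\beta$.

> **AskOrStop Algorithm**
>
> 1. **Input.** A distribution $P$ and a parameter $\beta>0$.
> 2. **Iterations.** For $t=0,1,\dots$, let $P_t$ be $P$ conditioned on the $t$ answers received so far, with pairwise probabilities $p^t_{i,j}$ and spread $S_t$. Draw one of the following actions:
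>    - (a) ask about the pair $\{i,j\}$, with probability $\sqrt{p^t_{i,j}\,p^t_{j,i}}\,/(\beta+S_t)$;
>    - (b) stop, with probability $\beta/(\beta+S_t)$.
> 3. **Output.** A Kemeny median of the final distribution $P_N$.

No pair is asked twice, so $N\le\binom n2$. We write $\bar N_\beta=\mathbb E[N]$ for the mean number of questions and $\Delta_\beta=\mathbb E[L^*_{P_N}]$ for the distortion. The first result holds without any assumption on $P$.

**Proposition 5.** *For every distribution $P$ and every $\beta>0$, we have $\beta\bar N_\beta=\mathbb E[S_N]$. Moreover, every random ranking $Y$ coupled with $\Sigma$ satisfies*
$$\mathbb E[d_\tau(\Sigma,Y)]\ \ge\ \Delta_\beta-2\beta\sqrt{\bar N_\beta\,I(\Sigma;Y)}.\tag{4}$$

For a poset distribution, Theorem 3 applies to $P_N$ and gives $\beta\bar N_\beta\le400\Delta_\beta$. This eliminates $\beta$ from the error term in (4) and yields the main theorem.

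**Theorem 6** (Comparisons attain the rate-distortion bound). *Let $P$ be a poset distribution, $\varepsilon\in(0,1]$ and $C_0=800^2$.*

*(i) For every $\beta>0$,*
$$R_P(\Delta_\beta)\ \le\ \bar N_\beta\ \le\ \frac{C_0}{\varepsilon^2}\,R_P\big((1-\varepsilon)\Delta_\beta\big).$$

*(ii) For every $D\ge0$,*
$$Q_P\big((1+\varepsilon)D\big)\ \le\ \frac{4C_0}{\varepsilon^2}\,R_P(D).$$

At $D=0$, assertion (ii) says that $O(\log\#\mathcal L(\Pi))$ comparisons suffice on average for exact sorting. Together with (1), it also compares the strategy with every sparse approximation of $P$.

**Corollary 7.** *Let $P$ be a poset distribution, $\varepsilon\in(0,1]$, and $P'$ any distribution with at most $M$ atoms. Distortion $(1+\varepsilon)W(P,P')$ can be reached with $O(\varepsilon^{-2}\log M)$ comparisons on average. In particular, for every bucket order $\mathcal C$, distortion $(1+\varepsilon)\Lambda_P(\mathcal C)$ can be reached with $O(\varepsilon^{-2}\log(d_{\mathcal C}+1))$ comparisons on average.*

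**Remark 8** (Nested representations). Given that the algorithm continues, the law of its next question does not depend on $\beta$. One random questionnaire therefore serves all distortion levels, and only the stopping time changes. In this respect the questions play the role of successive principal components.

**Remark 9** (Nearly uniform distributions). Suppose that $P$ has support $\mathcal L(\Pi)$ and that its atoms differ by a factor of at most $\kappa$. Each $P_t$ then has density between $1/\kappa$ and $\kappa$ with respect to a poset distribution, so $S_t\le400\kappa^2L^*_{P_t}$. Theorem 6 thus holds with $\kappa^4C_0$ in place of $C_0$.

**Optimality of the bound.** The dependence on $\varepsilon$ in Theorem 6 is exact, already for two bucket orders placed side by side.

**Theorem 10** (A matching lower bound). *For every sufficiently small $\varepsilon>0$, there are a disjoint union of two bucket orders, with poset distribution $P$, and a level $D>0$ such that*
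$$R_P(D)\le1\qquad\text{and}\qquad Q_P\big((1+\varepsilon)D\big)\ge c/\varepsilon^2.$$

**Computational aspects.** The algorithm needs only approximate pairwise probabilities and an approximate median.

**Proposition 11.** *Fix $\eta\in(0,1)$. Given a partial order, a rational $\beta>0$ and $\gamma\in(0,1)$, AskOrStop can be implemented in randomized time polynomial in the input size and $1/\gamma$, with at most $\bar N_\beta+\gamma$ comparisons on average and distortion at most $(1+\eta)\Delta_\beta+\gamma$.*

## 4. Examples and Limits

**Approximate merging.** Let $\Pi$ consist of two unrelated chains of length $n/2$. Let $h_\sigma(t)$ be the number of items of the first chain among the first $t$ ranks, minus $t/2$. Two extensions satisfy $d_\tau(\sigma,\sigma')=\sum_t|h_\sigma(t)-h_{\sigma'}(t)|$. Since $h_\Sigma(t)$ is a centered hypergeometric variable, $L_P^*$ is of order $n^{3/2}$.

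Record $\lfloor h_\Sigma(t)/\sqrt b\rfloor$ at the multiples $t$ of an integer $b\le n$. Successive differences have bounded second moment, so the record has entropy $O(n/b)$. It determines each $h_\Sigma(t)$ with mean error $O(\sqrt b)$. Drawing $Y$ from the conditional law of $\Sigma$ given the record therefore gives distortion $O(n\sqrt b)$. Hence $R_P(D)=O(n^3/D^2)$, and Theorem 6 shows that $O(n^3/D^2)$ comparisons suffice. Any fixed fraction of $L_P^*$ is thus reached with $O(1)$ questions.

Fixed buckets are far less economical here. Ordering each bucket of $\mathcal C$ according to an independent copy $\Sigma'$ gives
$$L_P^*\le\Lambda_P(\mathcal C)+\sum 2p_{i,j}p_{j,i},$$
where the sum runs over the pairs inside buckets. For each $i$ we have $\sum_{j}2p_{i,j}p_{j,i}=\mathbb E|\Sigma(i)-\Sigma'(i)|=O(\sqrt n)$. So $\Lambda_P(\mathcal C)\le L_P^*/2$ forces $\Omega(n)$ items into non-singleton buckets, and $\log(d_{\mathcal C}+1)=\Omega(n)$.

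**General distributions.** Theorem 6 fails without an assumption on $P$. Start from the identity and swap each of the pairs $\{2i-1,2i\}$ independently with probability $\eta<1/2$. A pair that is not asked is misordered with probability at least $\eta$, so $Q_P(\eta n/4)\ge n/4$. On the other hand, $R_P(0)\to0$ as $\eta\to0$.

**Worst-case guarantees.** The Kahn–Saks theorem provides a deterministic strategy that works on every input. Its literal extension would bound the number of comparisons by the logarithm of a covering number of $\mathcal L(\Pi)$. This is false, by a superpolynomial margin.

**Proposition 12.** *For every large odd $k$, there are a partial order $\Pi$ and a level $D$ with the following properties.*

*(i) The set $\mathcal L(\Pi)$ is covered by $M$ balls of $d_\tau$-radius $D$, where $\log M\le2^{O(\sqrt k\log k)}$.*

*(ii) Every deterministic strategy with error at most $D$ on all of $\mathcal L(\Pi)$ asks at least $2^{k-O(\sqrt k\log k)}$ questions on some input.*

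## 5. Conclusion

For rankings drawn uniformly from the extensions of a partial order, adaptive comparisons match every other representation up to a factor $1+\varepsilon$ in distortion and a factor $\Theta(\varepsilon^{-2})$ in rate. The guarantee concerns the mean number of questions and the mean distortion. We do not know whether it persists under a fixed budget of questions. We also do not know whether randomized strategies attain the covering bound on every input, which Proposition 12 rules out for deterministic ones.

## Appendix A - Technical Proofs

### Proof of Theorem 3

Let $\mu_i$ be an integer median of $\Sigma(i)$, and set $s_i=\mathbb E|\Sigma(i)-\mu_i|$ and $w_{i,j}=\sqrt{p_{i,j}p_{j,i}}$. We have $\sum_i|\sigma(i)-\sigma'(i)|\le2d_\tau(\sigma,\sigma')$ (Diaconis and Graham, 1977), and a median minimizes the mean absolute deviation. Hence
$$\sum_i s_i\le2L_P^*.$$
Let $J_i=\{j\ne i:\ s_j\le s_i\}$. Every pair can be written $\{i,j\}$ with $j\in J_i$, so it suffices to prove that, for each $i$,
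$$\sum_{j\in J_i}w_{i,j}\le200\,s_i.\tag{5}$$

**A tail bound.** Fix $i$ and write $s=s_i$. For $j\in J_i\cup\{i\}$, let $G(k)=\mathbb P\{\Sigma(j)\ge\mu_j+k\}$. The tails of a log-concave sequence with interval support are log-concave, so $G$ is log-concave by Stanley's inequality. Also $G(0)\ge1/2$, and $G(a)\le s/a$ by Markov's inequality. For integers $a,\ell\ge1$, it follows that
$$G(\ell a)\le G(0)\left(\frac{G(a)}{G(0)}\right)^{\ell}\le\frac12\left(\frac{2s}{a}\right)^{\ell}.$$
The lower tail satisfies the same bound.

Let $j\in J_i$ and $g_j=|\mu_i-\mu_j|$. Suppose that $g_j\ge2\ell a-2$ and, say, $\mu_i\le\mu_j$. If $\Sigma(i)\le\mu_i+\ell a-1$ and $\Sigma(j)\ge\mu_j-\ell a+1$, then $\Sigma(i)\le\Sigma(j)$, so $i$ precedes $j$. A union bound gives $p_{j,i}\le(2s/a)^\ell$. The case $\mu_j\le\mu_i$ is symmetric, and thus
$$g_j\ge2\ell a-2\quad\Longrightarrow\quad w_{i,j}\le(2s/a)^{\ell/2}.\tag{6}$$

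**Case 1: $s\ge1/8$.** Take $a=\lceil8s\rceil\le16s$ and $\ell_j=\lfloor g_j/(2a)\rfloor$. Then $w_{i,j}\le2^{-\ell_j}$, by (6) if $\ell_j\ge1$ and trivially otherwise.

Each $j\in J_i$ satisfies $|\Sigma(j)-\mu_j|<a$ with probability at least $7/8$. If $\ell_j\le\ell$, this event implies $|\Sigma(j)-\mu_i|<(2\ell+3)a$. There are at most $2(2\ell+3)a$ such ranks, and each holds one item. Taking expectations,
$$\#\{j\in J_i:\ \ell_j\le\ell\}\le\frac{16}{7}(2\ell+3)a.$$
Since $2^{-\ell_j}=\sum_{\ell\ge\ell_j}2^{-\ell-1}$, we obtain
$$\sum_{j\in J_i}w_{i,j}\le\frac{16a}{7}\sum_{\ell\ge0}\frac{2\ell+3}{2^{\ell+1}}=\frac{80a}{7}\le200s.$$

**Case 2: $s<1/8$.** Each $j\in J_i\cup\{i\}$ has $\Sigma(j)=\mu_j$ with probability more than $7/8$. The medians of these items are therefore distinct.

Suppose that $g_j=1$. The event $\{\Sigma(i)=\mu_i,\ \Sigma(j)=\mu_j\}$ has probability more than $3/4$. If $i$ and $j$ were incomparable, swapping these adjacent items would map this event onto a disjoint event of the same probability, which is impossible. So they are comparable, and $w_{i,j}=0$.

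If $g_j\ge2$, apply (6) with $a=1$ and $\ell=\lfloor g_j/2\rfloor+1\ge2$. Each value of $\ell$ arises from at most four items $j$. As $\sqrt{2s}<1/2$,
$$\sum_{j\in J_i}w_{i,j}\le4\sum_{\ell\ge2}(2s)^{\ell/2}\le16s.$$
This proves (5). ∎

### Proof of Corollary 4

By (3), $\sum_{i<j}w_{i,j}^2\ge L_P^*/2$. The pairs that are not balanced contribute at most $S_P/1600\le L_P^*/4$ to this sum. Each balanced pair contributes at most $1/4$, so there are at least $L_P^*$ of them. Their number is also at most $1600S_P\le800^2L_P^*$. ∎

### Proof of Proposition 5

We start with a standard estimate of Hellinger type.

**Lemma 13.** *Let $A$ be a Bernoulli variable with mean $p$, let $Y$ be any random variable, and set $a=\mathbb P\{A=1\mid Y\}$. Then*
$$\mathbb E|a-p|\le2\sqrt{p(1-p)\,I(A;Y)}.$$

*Proof.* Set $u=\sqrt{a(1-p)}$, $v=\sqrt{(1-a)p}$ and $b=\sqrt{ap}+\sqrt{(1-a)(1-p)}$. Then $a-p=(u-v)(u+v)$ and $(u-v)^2=1-b^2$.

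By Jensen's inequality, the Kullback–Leibler divergence of Bernoulli$(a)$ from Bernoulli$(p)$, in nats, is at least $-2\ln b\ge1-b^2$. Averaging gives $\mathbb E(u-v)^2\le I(A;Y)$. Moreover $\mathbb E(u+v)^2\le2\,\mathbb E[u^2+v^2]=4p(1-p)$. The Cauchy–Schwarz inequality concludes. ∎

Run the algorithm with coins independent of $(\Sigma,Y)$. Given the history of questions and answers at time $t$, the law of $(\Sigma,Y)$ is its original law conditioned on those answers, and the next action is independent of $(\Sigma,Y)$. Under this conditional law, and for each pair $e$, let:

- $L_t$ be the dispersion of $\Sigma$, and $D_t$ the mean of $d_\tau(\Sigma,Y)$;
- $w_{t,e}$ be the standard deviation of the answer $A_e\in\{0,1\}$;
- $I_{t,e}$ be the mutual information between $A_e$ and $Y$.

**A local inequality.** Fix the history. The mean distance from $\Sigma$ to a fixed ranking $y$ is a sum of pairwise probabilities, one for each pair. Hence, for every possible value $y$ of $Y$,
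$$L_t\le\mathbb E[d_\tau(\Sigma,y)]\le\mathbb E[d_\tau(\Sigma,y)\mid Y=y]+\sum_e\big|\mathbb E[A_e\mid Y=y]-\mathbb E[A_e]\big|.$$
Averaging over $y$ and applying Lemma 13,
$$L_t-D_t\le2\sum_e w_{t,e}\sqrt{I_{t,e}}.\tag{7}$$

**Summation along the run.** Put $\omega_t=\mathbb I\{N\ge t\}/(\beta+S_t)$. Given the past, the algorithm stops at time $t$ with probability $\beta\omega_t$ and asks $e$ with probability $\omega_tw_{t,e}$. Therefore
$$\bar N_\beta=\mathbb E\sum_{t,e}\omega_tw_{t,e}=\mathbb E\sum_t\omega_tS_t=\frac{\mathbb E[S_N]}{\beta},\tag{8}$$
which is the first assertion. In the same way,
$$\Delta_\beta-\mathbb E[d_\tau(\Sigma,Y)]=\mathbb E[L_N-D_N]=\beta\,\mathbb E\sum_t\omega_t(L_t-D_t).\tag{9}$$
Given the past, the choice of action carries no information about $Y$. The chain rule and the data processing inequality thus give
$$\mathbb E\sum_{t,e}\omega_tw_{t,e}I_{t,e}=I(Y;\text{final history})\le I(Y;\Sigma).\tag{10}$$
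Insert (7) into (9) and apply the Cauchy–Schwarz inequality with weights $\omega_tw_{t,e}$. By (8) and (10),
$$\Delta_\beta-\mathbb E[d_\tau(\Sigma,Y)]\le2\beta\,\mathbb E\sum_{t,e}\omega_tw_{t,e}\sqrt{I_{t,e}}\le2\beta\sqrt{\bar N_\beta\,I(\Sigma;Y)}.\qquad∎$$

### Proof of Theorem 6

If the order is total there is nothing to prove. Otherwise $\Delta_\beta$ and $\bar N_\beta$ are positive.

(i) The first inequality is (2). The final distribution $P_N$ is always a poset distribution, so Theorem 3 and (8) give $\beta\bar N_\beta\le400\Delta_\beta$. Apply (4) to a ranking $Y$ that attains $R=R_P((1-\varepsilon)\Delta_\beta)$:
$$\varepsilon\Delta_\beta\le2\beta\bar N_\beta\sqrt{R/\bar N_\beta}\le800\,\Delta_\beta\sqrt{R/\bar N_\beta}.$$
This is the second inequality.

(ii) If $(1+\varepsilon)D\ge L_P^*$, no question is needed. Suppose that $0<(1+\varepsilon)D<L_P^*$. There are finitely many histories, so $\Delta_\beta$ is continuous in $\beta$. It tends to $L_P^*$ as $\beta\to\infty$. By (3) and (8) we have $\Delta_\beta\le\beta\binom n2$, so it tends to $0$ with $\beta$. Choose $\beta$ such that $\Delta_\beta=(1+\varepsilon)D$, and apply (i) with $\varepsilon/(1+\varepsilon)\ge\varepsilon/2$ in place of $\varepsilon$.

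Finally, let $D=0$. As $\beta\to0$, the law of the run converges to that of the strategy which stops only when $S_t=0$, and which therefore sorts exactly. Assertion (i) with $\varepsilon=1$ gives $\bar N_\beta\le C_0R_P(0)$ for all $\beta$, and the bound passes to the limit. ∎

### Proof of Proposition 11

We use two published algorithms.

- The number of linear extensions of a partial order can be estimated with relative error $\delta$ and failure probability $\delta$, in time polynomial in $n$ and $1/\delta$ (Dyer, Frieze and Kannan, 1991).
- For nonnegative weights with $p_{i,j}+p_{j,i}=1$, the problem of minimizing $\sum_{\sigma(i)<\sigma(j)}p_{j,i}$ over $\sigma$ has a polynomial-time approximation scheme (Kenyon-Mathieu and Schudy, 2007).

At each step and for each incomparable pair, estimate the number of extensions with either orientation, and normalize. Unless an estimate fails, this gives every $p^t_{i,j}$ with relative error $O(\delta)$, and hence the law of the next action to within $O(\delta)$ in total variation. There are at most $n^2$ steps. The implemented run can thus be coupled with the ideal one so that, outside an event of probability $O(n^4\delta)$, all estimates succeed and the runs agree.

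At the end, apply the approximation scheme with accuracy $\eta/2$ to the estimated probabilities. The risk of every ranking is a sum of pairwise probabilities, so it too is known with relative error $O(\delta)$. The number of questions and the error never exceed $n^2$. Taking $\delta=c\min(\eta,\gamma)/n^6$ proves the claim. ∎

## Appendix B - Lower Bounds

### Proof of Theorem 10

The idea is to create many tied pairs, all slightly biased by one hidden shift on which each comparison gives little information.

**Construction.** Let $k$ be a large odd integer and $m=k^2$. We define two unrelated bucket orders $\mathcal A$ and $\mathcal B$, each on $km-1$ items, so that $n<2k^3$. Assign $j\in\{1,\dots,k-1\}$ to $\mathcal A$ if $j\equiv1,2\pmod4$, and to $\mathcal B$ otherwise. In the order to which $j$ is assigned, position $jm$ is a singleton bucket, called *separator* $j$. In each order, the maximal runs of remaining positions form the other buckets.

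Realize $\Sigma$ as the ranking of a uniform point $X$ of the polytope $\{x\in[0,1]^n:\ x_i\le x_{i'}\text{ if }i\prec i'\}$. The two orders are independent. In each of them, the sorted values are the order statistics of $km-1$ independent uniform variables.

Let $\xi_j$ be the value of separator $j$, with $\xi_0=0$ and $\xi_k=1$. Its mean is $\xi_j^0=j/k$. Given $\xi$, the other values are independent, and each is uniform on its *range*, the interval between the neighbouring separators of its own order (or $0$ or $1$).

Set $\zeta=k\max_j|\xi_j-j/k|$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that the empirical distribution function of $r$ samples deviates from the true one by more than $u$ with probability at most $2e^{-2ru^2}$. It yields $\mathbb P\{\zeta>u\}\le4e^{-ku^2}$, whence $\mathbb E[\zeta^2]\le4/k$. The event $\mathcal G=\{\zeta\le1/4\}$ fails with probability at most $4e^{-k/16}$. All quantities below are bounded by a polynomial in $k$, so its complement contributes negligibly.

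On $\mathcal G$, the $\xi_j$ increase and cut $[0,1]$ into $k$ cells. Define the *label* of a non-separator as the index of its cell together with its relative position in that cell. The ranking is then a function of the labels which does not depend on $\xi$. Given $\xi$, the labels are independent. In each label, the relative position is uniform and independent of the index. The index is either fixed, or takes three values with probabilities $1/3+O(\zeta)$.

For an oriented pair $e$, let $p_e$ be its pairwise probability and $p_e(\xi)$ the same probability given $\xi$. On $\mathcal G$ we have $p_e(\xi)=p_e(\xi^0)+O(\zeta)$, and for all but $O(km^2)$ pairs $p_e(\xi)=p_e(\xi^0)\in\{0,1\}$. Setting $\Gamma=\sum_e|p_e(\xi)-p_e|$, with one orientation for each pair, we deduce that
$$L_P^*=O(km^2),\qquad \big(\mathbb E[\Gamma^2]\big)^{1/2}=O(\sqrt k\,m^2).\tag{11}$$

**Step 1: one bit lowers the distortion by $c\sqrt k\,m^2$.** For each odd $j\le k-2$, the cell $[\xi_j,\xi_{j+1}]$ is the range of a bucket of $m-1$ items of one order. The interval $[\xi_{j-1},\xi_{j+2}]$ is the range of a bucket of $3m-1$ items of the other. Call these two buckets *twins*.

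Rank the items by $\mathbb E[X_i]$. Ties occur only within a bucket or between twins. Break ties within buckets in a fixed way. Let $\sigma^+$ put the $\mathcal A$-bucket first in every pair of twins, and let $\sigma^-$ put the $\mathcal B$-bucket first.

Consider a pair $e=(a,b)$ taken from the twins at $j$, with $a$ in $\mathcal A$ and $b$ in $\mathcal B$. Let $V_j$ be the midpoint of the range of $b$ minus that of $a$. On $\mathcal G$,
$$p_e(\xi)-\frac12=\frac{V_j}{\xi_{j+2}-\xi_{j-1}}=\frac k3V_j+O(\zeta^2).\tag{12}$$
Since $\mathbb E[V_j]=0$, these pairs have $p_e=1/2+O(1/k)$. Pairs within a bucket have $p_e=1/2$.

For any other pair, at $\xi=\xi^0$, the difference of the two values is symmetric and unimodal. Its centre is at distance at least $1/(2k)$ from zero, and its support has length at most $6/k$. So the item with the smaller mean comes first with probability at least $7/12$ at $\xi^0$, and with probability more than $1/2$ under $P$ when $k$ is large. As $L_P^*\ge\sum_e\min(p_e,1-p_e)$, we conclude that
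$$\tfrac12\big(L_P(\sigma^+)+L_P(\sigma^-)\big)\le L_P^*+O(m^2).$$

Let $Y$ be whichever of $\sigma^+$ and $\sigma^-$ is closer to $\Sigma$. Its distortion equals the left-hand side above minus $\mathbb E|Z|$, where $Z=\sum(\mathbb I\{\Sigma(a)<\Sigma(b)\}-1/2)$ and the sum runs over the pairs taken from twins. With $V=\sum_jV_j$, Jensen's inequality and (12) give
$$\mathbb E|Z|\ge(m-1)(3m-1)\,\frac k3\,\mathbb E|V|-O(m^2).$$

The variable $V$ is an affine function of the separators of $\mathcal B$ minus an independent affine function of those of $\mathcal A$, in which every separator has coefficient at least $1/2$. Separators $j\le j'$ of the same order have covariance $(j/k)(1-j'/k)/(km+1)$. Hence $\operatorname{Var}(V)\ge c/k$. A centered affine function of a uniform point of a convex body satisfies $\mathbb E|V|\ge c\sqrt{\operatorname{Var}(V)}$ (Borell, 1974). Thus $\mathbb E|Z|\ge c\sqrt k\,m^2$ for large $k$.

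Since $Y$ takes two values, there is an absolute constant $c_1>0$ such that
$$R_P(D)\le1\qquad\text{for}\quad D=L_P^*-c_1\sqrt k\,m^2.\tag{13}$$

**Step 2: few comparisons gain much less.** Fix a small $\theta\in(0,1)$, and consider any strategy with $\mathbb E[N]\le\theta^2k$. Let $Y$ now denote its output, and set $F(\xi,y)=\mathbb E[d_\tau(\Sigma,y)\mid\xi]$.

Condition on $\xi$, and reveal the value of each non-separator when it is first compared. At the end, the unrevealed values are still independent with their original laws, and at most $2nN$ pairs involve a revealed item. Therefore
$$\mathbb E[d_\tau(\Sigma,Y)]\ge\mathbb E[F(\xi,Y)]-2n\,\mathbb E[N]\ge\mathbb E[F(\xi,Y)]-4m^2.\tag{14}$$

Let $Y'$ equal $Y$ if $N\le\theta k$, and the identity otherwise, so that $\mathbb P\{Y'\ne Y\}\le\theta$. On $\mathcal G$, the ranking $Y'$ is a fixed function of the coins and of at most $2\theta k$ adaptively chosen labels. The law of a label given $\xi$ has divergence $O(\zeta^2)$ from its law given $\xi^0$. By the chain rule and Pinsker's inequality, the laws of $Y'$ given $\xi$ and given $\xi^0$ are within $O(\zeta\sqrt{\theta k})$ in total variation. A maximal coupling conditional on $\xi$ thus yields a ranking $Y^0$, independent of $\xi$, with
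$$\mathbb P\{Y\ne Y^0\}=O(\sqrt\theta)+o(1).$$

For each $y$, the variable $F(\xi,y)-L_P(y)$ has mean zero and absolute value at most $\Gamma$. In particular it has mean zero at $y=Y^0$. Since $L_P(Y)\ge L_P^*$, the Cauchy–Schwarz inequality and (11) give
$$\mathbb E[F(\xi,Y)]\ge L_P^*-2\,\mathbb E\big[\Gamma\,\mathbb I\{Y\ne Y^0\}\big]\ge L_P^*-\big(O(\theta^{1/4})+o(1)\big)\sqrt k\,m^2.$$
Take for $\theta$ a small enough absolute constant. By (14), for large $k$ the distortion exceeds $L_P^*-(c_1/2)\sqrt k\,m^2$.

By (11) and (13), there is an absolute constant $c_2>0$ such that this last quantity is at least $(1+\varepsilon)D$ whenever $\varepsilon\le c_2/\sqrt k$. Taking the largest odd $k$ with this property gives $Q_P((1+\varepsilon)D)\ge\theta^2k\ge c/\varepsilon^2$. ∎

### Proof of Proposition 12

Let $K=2^k$. Take for $\Pi$ the disjoint union of the Boolean lattice $\{0,1\}^k$ and a chain of length $K^2$, and set $D=K^3/20$. For $\sigma\in\mathcal L(\Pi)$, let $f_\sigma(x)$ be the fraction of the chain ranked before $x$. This is a monotone function from $\{0,1\}^k$ to $[0,1]$. With norms taken under the uniform probability,
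$$d_\tau(\sigma,\sigma')\le K^3\|f_\sigma-f_{\sigma'}\|_2+K^2.$$

(i) We follow the Fourier argument of Bshouty and Tamon (1996). For such a function $f$, the half-difference $\partial_if$ in direction $i$ takes values in $[0,1]$. Hence
$$\sum_{J\subseteq[k]}\#J\,\hat f(J)^2=\sum_i\mathbb E[(\partial_if)^2]\le\sum_i\mathbb E[\partial_if]=\sum_i|\hat f(\{i\})|\le\sqrt k.$$
So $f$ is within $1/200$ of its projection on the polynomials of some degree $O(\sqrt k)$. This space has dimension $2^{O(\sqrt k\log k)}$, so its unit ball has a $1/200$-net of size $M$ with $\log M\le2^{O(\sqrt k\log k)}$. Two extensions assigned to the same net point are at distance at most $K^3/50+K^2\le D$.

(ii) Let $\sigma_0$ be an extension that ranks the *lower* points ($|x|<k/2$) before the chain and the *upper* points after it. Suppose that the strategy asks $T$ questions on $\sigma_0$. Let $U$ be the set of points lying at or above an upper point that appears in some question.

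Obtain $\sigma_1$ by moving the upper points outside $U$ to just before the chain, keeping their relative order. Since $U$ is an up-set, $\sigma_1$ is a linear extension. It gives the same answers as $\sigma_0$, and hence the same output.

For large $k$, at least $K/4$ upper points satisfy $|x|\le k/2+\sqrt k$. At most $2T(k+1)^{\sqrt k}$ of them lie in $U$. If this number were at most $K/8$, we would have $d_\tau(\sigma_0,\sigma_1)\ge K^3/8>2D$, and the common output could not be within $D$ of both. Hence $T>K/(16(k+1)^{\sqrt k})$. ∎

## Appendix C - Alternative Framework: Log-concave Scores

Suppose now that the agent holds a score vector $X\in\mathbb R^n$ with a log-concave density, that the questions are "$X_i\le u$?", and that distortion is measured in the $\ell_1$ norm. Let $R_X$ be the corresponding rate-distortion function.

With $F_i$ the current conditional distribution function of $X_i$, run AskOrStop with the weight $\sqrt{F_i(u)(1-F_i(u))}\,du$ on the question $(i,u)$, and output the vector of conditional medians. The argument of Appendix A then shows that axis-parallel decision trees are near-optimal quantizers in every dimension.

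**Theorem 14.** *For every such $X$, every $\beta>0$ and every $\varepsilon\in(0,1]$,*
$$\bar N_\beta\le\frac{32}{\varepsilon^2}\,R_X\big((1-\varepsilon)\Delta_\beta\big).$$

*Proof.* Each conditional law is the restriction of a log-concave law to a box. Its marginals and their tails are therefore log-concave (Prékopa, 1973). Let $G$ be the upper or lower tail of a marginal, measured from its median. Then $G(u)^2\ge G(0)G(2u)=G(2u)/2$, so
$$\int_0^\infty\sqrt G\le2\sqrt2\int_0^\infty G.$$
Summing over all tails gives $S_t\le2\sqrt2\,L_t$, which replaces Theorem 3.

By concavity of $p\mapsto\sqrt{p(1-p)}$, the spread is a supermartingale. The computation (8), restricted to times before $t$, gives
$$\beta\,\mathbb E[\min(N,t)]=\mathbb E[S_N\,\mathbb I\{N<t\}]\le S_0.$$
So $N$ has finite mean. Since
$$\|x-y\|_1=\sum_i\int\big|\mathbb I\{x_i\le u\}-\mathbb I\{y_i\le u\}\big|\,du,$$
relations (7)–(10) hold with sums over pairs replaced by integrals over questions. Hence (4) holds, together with $\beta\bar N_\beta\le2\sqrt2\,\Delta_\beta$. We conclude as in Theorem 6(i), with $4\sqrt2$ in place of $800$. ∎
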